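# Private Domain Adaptation at the Non-Private Rate for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy minimization adapts to a target domain by reweighting a source sample. Bassily, Mohri and Suresh gave differentially private algorithms for this task when the source is public, for linear regression with the squared loss. We determine its private sample complexity for *every* hypothesis class and bounded loss, up to polylogarithmic factors and a factor $1/\varepsilon$. If $k$ target points suffice to get within $\alpha$ of the best reweighting without privacy, then $(k/\varepsilon)\,\mathrm{polylog}(km/\varepsilon\delta)$ points suffice to get within $O(\alpha)$ under $(\varepsilon,\delta)$-differential privacy. Here $m$ is the size of the public sample. The class and the domain may both be infinite, and no relation between source and target is assumed. The proof rests on a convex approximation of the discrepancy whose subgradients are stable in the private data. It is built from covers defined by hidden subsamples, by alternating a softmax of functions with a softmax of their conjugates. The algorithm is not computationally efficient.

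## 1 Introduction

Suppose a learner holds a public labeled sample from one population and must predict well on another, whose data is private. A standard approach is to weight the public points so that they resemble the target, and then train on the weighted sample. The theory of [MMR09, CM14] measures resemblance by the *discrepancy*: the largest difference between target and weighted source averages over a class $\mathcal F$ of loss functions. Only the weights depend on the target data. The cost of privacy for this approach is therefore the cost of minimizing the discrepancy privately.

Bassily, Mohri and Suresh [BMS22] studied this problem for linear predictors with the squared loss. With $m$ public and $n$ private points, their algorithms have excess discrepancy $\widetilde O((\varepsilon n)^{-1/3})$ and $\widetilde O(m^{1/4}/\sqrt{\varepsilon n})$. The non-private rate is $n^{-1/2}$. Their analysis uses the fact that this particular discrepancy is a spectral norm, which has a smooth approximation. This leaves two questions. Is the polynomial loss necessary? And what is possible for general hypothesis sets and losses?

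We show that there is no polynomial loss for any class. Let $\alpha_k$ be the larger of $k^{-1/2}$ and the worst-case Rademacher complexity of $\mathcal F$ on $k$ points. Our algorithm returns weights $\widehat q$ with

$$
\mathbb E\,\mathrm{dis}(P,\widehat q)\le \min_{q}\mathrm{dis}(P,q)+O(\alpha_k),
\qquad k=\frac{\varepsilon n}{\mathrm{polylog}(nm/\delta)} .
$$

Conversely, for every class, even a non-private algorithm has worst-case excess discrepancy $\Omega(\alpha_{2n})$.

The closest general guarantee we know is due to Liu et al. [LVS+21]. They run private multiplicative weights on the public support, and obtain error of the order of the best reweighting plus $\widetilde O(\sqrt{\log|\mathcal F|/(\varepsilon n)})$ for finite $\mathcal F$. For norm-bounded linear classes, substituting the metric entropy on the public points for $\log|\mathcal F|$ gives only $(\varepsilon n)^{-1/4}$. The exponential mechanism over small synthetic datasets [BLR08, Rot10] applies to all classes. Its error is $O(\alpha_k+k\log m/(\varepsilon n))$, which costs a factor $1/\alpha$ in sample size and gives $(\varepsilon n)^{-1/3}$ when $\alpha_k\asymp k^{-1/2}$.

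Sharper bounds are known in more restricted settings. The projection mechanism [NTZ13] and its chained version [BBNS19] use Euclidean structure. Recent work obtains optimal synthetic-data rates for several specific metrics in fixed dimension [DHZ26]. The general results of [ABM19, BCM+20] use a cover of the class built from public data, and require that data to come from the target distribution. The follow-up [BCMM24] to [BMS22] treats supervised adaptation with a different objective, in which the discrepancy is a single estimated number.

The main obstacle in the general case is that a cover of $\mathcal F$ on the public points says nothing about the private points. On an infinite domain there may be no finite cover at all. The covers must then depend on the private data, and they cannot be released, even for thresholds [BNSV15].

In Section 4, we construct an approximation of the discrepancy that uses such covers but depends only weakly on each point that defines them. In Section 5, we turn it into a private algorithm and prove the main result, Theorem 4. In Section 6, we give the lower bounds.

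Several ingredients come from earlier work:

- The covers are obtained by boosting-based sample compression [MY16, HKS19].
- Averaging over hidden subsamples goes back to [NRS07], and was combined with covers in [DF20].
- Exponential weights along a chaining tree appear in online learning [CGGG17].
- Regularizing a monotone statistic by charging for deleted points is a form of Lipschitz extension [RS16, LRSS25].
- Sampling vertices from exponential weights is used for privacy in [HRU13, GGP24].

The new step is to perform the deletion regularization on *conjugate* functions, separately at each node of the chaining tree. This preserves convexity and a second-order form of stability, which a direct minimum over deletions need not do.

## 2 Preliminaries

Let $\mathcal Z$ be any set and $\mathcal F$ a nonempty class of functions $\mathcal Z\to[-1,1]$. For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$. Logarithms are natural.

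**Learning scenario.** The public sample is $S=(x_1,\dots,x_m)\in\mathcal Z^m$. The private sample is $T\in\mathcal Z^n$, with empirical distribution $\widehat P_T$. We identify $v\in\mathbb R^m$ with the signed measure $\sum_i v_i\delta_{x_i}$, and write $\Delta_m$ for the probability simplex. Both samples are arbitrary unless stated otherwise. When $T$ is drawn from a distribution, we take $\mathcal F$ to be a countable class of measurable functions, to avoid measurability questions.

**Discrepancy notions.** We set $\mathrm{dis}(P,q)=\|P-q\|_{\mathcal F}$. We will work with a slightly more general objective. For a public penalty $\Omega:\mathcal F\to[0,\infty)$, let

$$
\Phi_T(v)=\sup_{f\in\mathcal F}\big\{\widehat P_T(f)-v(f)-\Omega(f)\big\}.
$$

The class $\mathcal F\cup(-\mathcal F)$ with $\Omega=0$ gives $\Phi_T(q)=\mathrm{dis}(\widehat P_T,q)$.

**Complexity.** With independent uniform signs $\sigma_i$, define

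$$
\mathfrak R_k=\sup_{z_1,\dots,z_k\in\mathcal Z}\mathbb E\Big\|\frac1k\sum_{i=1}^k\sigma_i\delta_{z_i}\Big\|_{\mathcal F},
\qquad
\alpha_k=\max\{\mathfrak R_k,k^{-1/2}\}.
$$

These quantities are the same for $\mathcal F$ and $\mathcal F\cup(-\mathcal F)$, and are nonincreasing in $k$. By symmetrization, the empirical distribution of $k$ independent draws from any $P$ is at expected discrepancy at most $2\mathfrak R_k$ from $P$ [MRT18].

**Convex functions.** The conjugate of $\psi$ is $\psi^*(g)=\sup_v\{\langle g,v\rangle-\psi(v)\}$. We use two facts about closed proper convex functions on $\mathbb R^m$. First, $\psi^{**}=\psi$, and $g\in\partial\psi(v)$ if and only if $v\in\partial\psi^*(g)$. Second, for finitely many such functions with a common domain, the subdifferential of their sum is the sum of their subdifferentials [Roc70, Theorems 12.2, 23.5, 23.8].

**Distances.** For positive vectors, let $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ and $d_\infty(p,p')=\|\log p-\log p'\|_\infty$. For positive probability vectors, the symmetrized relative entropy $J(p,p')=\langle p-p',\log p-\log p'\rangle$ satisfies the standard inequalities $J\ge\|p-p'\|_1^2$ and $J\ge4d_H^2$.

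**Differential privacy [DMNS06].** Private samples are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(T)\in O]\le e^\varepsilon\Pr[\mathcal A(T')\in O]+\delta$ for all neighbors $T,T'$ and events $O$. The public sample is fixed. We assume $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$, and write

$$
\Gamma=\log(nm/\delta)\ge1 .
$$

## 3 Background on discrepancy-based guarantees

We recall how the discrepancy controls the target loss [MMR09, CM14, BMS22]. Let $\mathcal H$ be a hypothesis set and $\ell$ a loss with values in $[0,1]$. Write $\mathcal L(P,h)$ for the target risk and $\mathcal L(q,h)$ for the $q$-weighted loss on the labeled public sample.

Suppose first that the target sample is unlabeled and that $\ell$ is $\mu$-Lipschitz in its second argument. Take $\mathcal F=\{x\mapsto\ell(h(x),h'(x)):h,h'\in\mathcal H\}$, and define the label discrepancy

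$$
\eta_{\mathcal H}=\mu\inf_{h_0\in\mathcal H}\Big\{\max_{i\le m}|y_i-h_0(x_i)|+\mathbb E_P|y-h_0(x)|\Big\}.
$$

Replacing the labels by $h_0(x)$ on both sides shows that

$$
|\mathcal L(P,h)-\mathcal L(q,h)|\le\mathrm{dis}(P,q)+\eta_{\mathcal H}
\qquad\text{for all }h\in\mathcal H,\ q\in\Delta_m. \tag{1}
$$

If the target sample is labeled, take $\mathcal F=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$. Then (1) holds with $\eta_{\mathcal H}=0$.

In both cases, a minimizer $h_q$ of $\mathcal L(q,\cdot)$ satisfies

$$
\mathcal L(P,h_q)\le\inf_{h\in\mathcal H}\mathcal L(P,h)+2\,\mathrm{dis}(P,q)+2\eta_{\mathcal H}. \tag{2}
$$

## 4 Discrepancy analysis and stable approximation

Throughout Sections 4 and 5, fix an integer $k\ge1$ with

$$
n\ge Ck\,\Gamma^{12}/\varepsilon, \tag{3}
$$

where $C$ is a sufficiently large absolute constant. In the proofs, constants hidden in $O(\cdot)$ are absolute and do not depend on $C$.

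Put $\alpha=\alpha_k$. If $\alpha\ge1/64$, any fixed weights have excess at most $2\le128\alpha$, so assume $\alpha<1/64$. Let $t_j=2^{-j}$, and let $L\ge1$ be the integer with $32\alpha<t_L\le64\alpha$. Since $\alpha\ge n^{-1/2}$, we have $L\le\Gamma$. For $1\le j\le L$, set

$$
\lambda=\frac{\alpha}{\Gamma^2},\qquad
\omega=\frac{\alpha}{1000\,\Gamma^5},\qquad
D_j=\frac{C_0k\alpha^2\Gamma^2}{t_j^2},\qquad
\tau_j=\frac{\omega}{D_j},\qquad
b_j=\Big\lceil\frac{48t_j}{\tau_j}\Big\rceil,
$$

where $C_0=21\cdot2048$. At scale $t_j$, the number $D_j$ will bound the entropy of a cover, $\tau_j$ is a softmax temperature, and $b_j$ is a subsample size. The ratio $G=t_j^2/\tau_j$ does not depend on $j$, and

$$
G=O(k\alpha\Gamma^7),\qquad
b_j\le\frac{49G}{t_j}=O(k\Gamma^7),\qquad
b_j\sqrt{\tau_j}\le49\sqrt G. \tag{4}
$$

In particular, $b_j\le n$.

### 4.1 Analysis

We need covers that can only grow when points are added.

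**Lemma 1.** *For each $j\in[L]$, one can assign to every finite $A\subseteq\mathcal Z$ a nonempty finite set $N_j(A)$ of functions $\mathcal Z\to[-1,1]$, so that $A\subseteq A'$ implies $N_j(A)\subseteq N_j(A')$. Moreover, whenever $|A|\le\max\{m,n\}$:*

1. *$\log|N_j(A)|\le D_j$;*
2. *for every $f\in\mathcal F$, some $\varphi\in N_j(A)$ satisfies $|\varphi-f|\le t_j$ on $A$.*

The proof is in Appendix A.1.

Let $[\,\cdot\,]_r$ denote clipping to $[-r,r]$. Given $f\in\mathcal F$ and functions $\varphi=(\varphi_1,\dots,\varphi_L)$, put $\varphi_0=0$ and $\varphi_{L+1}=f$, and define the *clipped chain*

$$
f^\varphi=\sum_{j=1}^{L+1}[\varphi_j-\varphi_{j-1}]_{9t_j}.
$$

The $j$th term is bounded by $9t_j$ on all of $\mathcal Z$, whether or not the $\varphi_j$ approximate $f$.

We test the approximation on subsamples $B=(B_1,\dots,B_L)$, where $B_j\in\mathcal Z^{b_j}$. Let $E_j(\varphi_j,f)$ be the number of entries of $B_j$ at which $|\varphi_j-f|>t_j$. We write $B\sim T$ when all entries are drawn independently from $\widehat P_T$.

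**Definition 1.** $B$ is *representative* of $T$ if its entries belong to $T$ and, for all $f\in\mathcal F$ and $\varphi\in\prod_jN_j(T)$,

$$
\widehat P_T(|f^\varphi-f|)\le\sum_{j=1}^L\tau_jE_j(\varphi_j,f)+3L\omega. \tag{5}
$$

**Lemma 2.** *For every $T$, a draw $B\sim T$ is representative of $T$ with probability at least $1-1/n$.*

The proof is in Appendix A.2.

On the public points, we round the class once and for all. By Lemma 1, there are maps $\pi_j:\mathcal F\to[-1,1]^m$, each taking at most $e^{D_j}$ values, with $\max_i|(\pi_jf)_i-f(x_i)|\le t_j$. These maps do not depend on $T$. Define

$$
\Phi_T^\circ(v)=\sup_{f\in\mathcal F}\big\{\widehat P_T(f)-\langle\pi_Lf,v\rangle-\Omega(f)\big\}.
$$

Then $|\Phi^\circ_T-\Phi_T|\le t_L$ on $\Delta_m$.

### 4.2 Alternating softmax approximation

We now define a convex function $\Psi_{T,B}$ on $\mathbb R^m$. The definition applies to every pair $(T,B)$, even if the entries of $B$ do not come from $T$. This lets us study the two dependencies separately.

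A *node of depth $j$* is a sequence $u=(y_1,\varphi_1,\dots,y_j,\varphi_j)$, where the $\varphi_i:\mathcal Z\to[-1,1]$ are arbitrary and the set

$$
\mathcal F_u=\{f\in\mathcal F:\pi_if=y_i\text{ for all }i\le j\}
$$

is nonempty. Nodes of depth $L$ are leaves. At a leaf, define the affine function

$$
V_u(v)=-\langle y_L,v\rangle+\sup_{f\in\mathcal F_u}\Big\{\widehat P_T(f^\varphi)-\Omega(f)-\sum_{j=1}^L\tau_jE_j(\varphi_j,f)\Big\}. \tag{6}
$$

Now let $u$ have depth $j-1<L$. For $I\subseteq[b_j]$, let $B_j^{-I}$ be the set of entries of $B_j$ with index outside $I$. Define

$$
W_{u,I}=\tau_j\log\sum_{y\in\pi_j(\mathcal F_u)}\ \sum_{\varphi_j\in N_j(B_j^{-I})}\exp\big(V_{(u,y,\varphi_j)}/\tau_j\big), \tag{7}
$$

$$
U_u=\tau_j\log\sum_{I\subseteq[b_j]}(e^2b_j)^{-|I|}\exp\big(W_{u,I}^*/\tau_j\big),
\qquad V_u=U_u^*. \tag{8}
$$

Finally, $\Psi_{T,B}$ is the function $V_u$ at the root.

Step (7) is a soft maximum over a cover. Conjugation reverses order, so (8) acts as a soft *minimum* over the points deleted from the subsample, with a charge for each deletion. Unlike an ordinary minimum, it is convex. Appendix B.1 checks that every $V_u$ is finite.

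The approximation has three properties. The first is accuracy.

**Theorem 1.** *If $B$ is representative of $T$, then $|\Psi_{T,B}-\Phi_T^\circ|\le5L\omega$ on $\mathbb R^m$.*

The second is that one subsample entry has an effect of order $\tau_j\Gamma$, where $\tau_j=\omega/D_j$ can be far smaller than the approximation error.

**Theorem 2.** *If $B$ and $B'$ differ in one entry of level $j$, then $|\Psi_{T,B}-\Psi_{T,B'}|\le5\Gamma\tau_j$ on $\mathbb R^m$, for every $T$.*

The third is that, for fixed $B$, changing a private point perturbs the monotonicity of subgradients only at order $1/n^2$.

**Theorem 3.** *Let $T,T'$ be neighbors, let $B$ be arbitrary, and put $\kappa=800LG/n^2$. For all $g\in\partial\Psi_{T,B}(v)$ and $g'\in\partial\Psi_{T',B}(v')$,*

$$
\langle g-g',v-v'\rangle\ge\frac{\|g-g'\|_\infty}{n}-\kappa .
$$

The proofs are in Appendix B.

## 5 Two-stage private adaptation algorithm

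Only the first stage, which selects the weights, uses private data. It proceeds in rounds. Suppose weights $a$ have already been assigned and mass $c$ remains. Let

$$
q(T,B)=\operatorname*{argmin}_{q\in\Delta_m}\Big\{\Psi_{T,B}(a+cq)+\lambda\sum_iq_i\log q_i\Big\},
\qquad
\widetilde q(T,B)=\Big(1-\frac1n\Big)q(T,B)+\frac{\mathbf 1}{nm}. \tag{9}
$$

A given private point occupies $b_j/n$ entries of $B_j$ on average. By Theorem 2, each such entry moves $q(T,B)$ by about $\sqrt{\tau_j/\lambda}$ in $d_H$. By (4), the product is $\widetilde O(\sqrt k/n)$ at every scale, and Theorem 3 gives the same bound for the direct effect of $T$. This is the stability needed to release $k$ samples when $n$ is about $k/\varepsilon$.

To obtain this product, we must average over $B$ in a way that controls both $d_H$ and $d_\infty$. The arithmetic mean does not do so. For a random variable $X$ taking finitely many values in $[1/(nm),1]$, let $\theta(X)$ instead be the unique positive solution of

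$$
\mathbb E\log(1+X/\theta)=\log2 .
$$

Applied coordinatewise, this mean loses some mass, but we will show that it keeps at least half. Each round therefore assigns half of the remaining mass.

> **Algorithm 1** (private discrepancy minimization)
>
> 1. Set $a_0=0\in\mathbb R^m$.
> 2. For $r=1,\dots,L$:
>    - Using (9) with $a=a_{r-1}$ and $c=2^{1-r}$, compute $\theta_i=\theta(\widetilde q_i(T,B))$ for each $i\in[m]$, where $B\sim T$.
>    - Draw $k$ independent indices from $p=\theta/\|\theta\|_1$. Let $\widehat p$ be their empirical distribution.
>    - Set $a_r=a_{r-1}+2^{-r}\widehat p$.
> 3. Return $\widehat q=a_L+2^{-L}\mathbf 1/m$.

The mean over $B$ is computed exactly. The only randomness is in the $kL$ sampled indices.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $\mathcal Z,\mathcal F,\Omega$ and $S$. If $n\ge Ck\log^{12}(nm/\delta)/\varepsilon$, then Algorithm 1 is $(\varepsilon,\delta)$-differentially private and, for every $T\in\mathcal Z^n$,*

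$$
\mathbb E\,\Phi_T(\widehat q)\le\min_{q\in\Delta_m}\Phi_T(q)+388\,\alpha_k .
$$

The proof is in Appendix C. The second stage minimizes the $\widehat q$-weighted public loss, which is post-processing.

**Corollary 1.** *Under (3), if $T\sim P^n$, the two-stage algorithm is $(\varepsilon,\delta)$-differentially private and*

$$
\mathbb E\,\mathrm{dis}(P,\widehat q)\le\min_q\mathrm{dis}(P,q)+400\,\alpha_k,
$$

$$
\mathbb E\,\mathcal L(P,h_{\widehat q})\le\inf_{h\in\mathcal H}\mathcal L(P,h)+2\min_q\mathrm{dis}(P,q)+2\eta_{\mathcal H}+800\,\alpha_k .
$$

*Proof.* Apply Theorem 4 to $\mathcal F\cup(-\mathcal F)$ with $\Omega=0$. Passing from $\widehat P_T$ to $P$ costs at most $2\,\mathbb E\|\widehat P_T-P\|_{\mathcal F}\le4\alpha_k$. Then use (2). ∎

In the setting of [BMS22], inputs have norm at most $R$ and predictors have norm at most $\Lambda$. The discrepancy is $4\Lambda^2R^2$ times that of the class $\{x\mapsto\langle w,x\rangle^2/R^2:\|w\|_2\le1\}$. Bounding the spectral norm by the Frobenius norm gives $\mathfrak R_k\le k^{-1/2}$. The excess discrepancy is thus $\widetilde O(\Lambda^2R^2/\sqrt{\varepsilon n})$ in any dimension.

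By vector contraction [Mau16], the rate $\widetilde O((\varepsilon n)^{-1/2})$ also holds for any bounded loss that is Lipschitz in both arguments, with any hypothesis set of Rademacher complexity $O(k^{-1/2})$. This includes balls in the Hilbert space of a bounded kernel, and norm-bounded deep networks on bounded inputs [GRS18].

**Remark.** The penalty $\Omega$ covers the regularized objective $\mathrm{dis}(\widehat P_T,q)+\frac{\lambda_0}2\|q\|_2^2$ of [BMS22], for $\lambda_0\le1$. Use the domain $\mathcal Z\sqcup[m]$ with public points $1,\dots,m$. For each $f\in\pm\mathcal F$ and $\|w\|_2\le1$, take the function equal to $f/2$ on $\mathcal Z$ and to $(f(x_i)-\lambda_0w_i)/2$ at $i$, with penalty $\lambda_0\|w\|_2^2/4$. Then $2\Phi_T$ is the regularized objective, and $\alpha_k$ does not increase.

## 6 Lower bounds

Call $\mathcal F$ *normalized* if $\sup_{f,z,z'}|f(z)-f(z')|\ge1$. Adding a constant to a function does not change the discrepancy. Any class containing a nonconstant function can therefore be normalized by centering its members and rescaling.

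Recall that $\mathcal F$ *$t$-shatters* points $z_i$ if there are levels $l_i$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\sigma_i(f(z_i)-l_i)\ge t$ for all $i$.

**Theorem 5.** *Consider an algorithm that receives $S$ and $T\sim P^n$. Let $\mathcal E$ be the supremum of $\mathbb E\,\mathrm{dis}(P,\widehat q)$ over all public samples $S$ and all $P$ supported on $S$.*

1. *If $\mathcal F$ is normalized, then $\mathcal E\ge\alpha_{2n}/10$.*
2. *If the algorithm is $(\varepsilon,\delta)$-differentially private and $\mathcal F$ $t$-shatters $2\lceil2(\varepsilon+\delta)n\rceil$ points, then $\mathcal E\ge t/2$.*

*Both bounds hold already with $m=O(n)$.*

The proof uses standard hypercube arguments and is in Appendix D. The best reweighting has discrepancy zero in these instances, so part 1 and Corollary 1 give the following comparison.

**Corollary 2.** *Let $\mathcal F$ be any normalized class. Suppose some algorithm, private or not, has expected excess discrepancy at most $\alpha$ from $n_0$ target points, for all $S$ and $P$. Then Algorithm 1 with $k=2n_0$ has expected excess discrepancy $O(\alpha)$ whenever*

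$$
n\ge 2Cn_0\log^{12}(nm/\delta)/\varepsilon .
$$

Part 2 shows that the factor $1/\varepsilon$ is necessary in general. The quadratic class above, with $R=1$, shatters the $M$ points $(e_0+e_i)/\sqrt2$ at scale $1/(2\sqrt M)$: take $w=(e_0+\sum_i\sigma_ie_i/\sqrt M)/\sqrt2$. For $\delta\le\varepsilon$ and $\varepsilon n\ge1$, its dimension-free rate is therefore $\Omega((\varepsilon n)^{-1/2})$.

Some dependence on $m$ is also necessary for small $\delta$. For thresholds on $S=\{1,\dots,m\}$, the problem includes private release of thresholds, which needs $\Omega(\log^*m)$ points [BNSV15].

## 7 Conclusion

For every bounded class, an arbitrary public sample can be reweighted privately with nearly as few target points as without privacy, apart from a factor $1/\varepsilon$. The relevant complexity is the classical Rademacher complexity. No smoothness, finite domain or online learnability is needed.

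The result concerns sample complexity only. The sums in (7) and (8) have exponentially many terms, and we have not optimized the power of the logarithm. The dependence on $\varepsilon$ is optimal for some classes, but we do not claim it is for each one. We leave open whether an oracle-efficient algorithm attains the same bound, and whether the bound extends to the non-convex single-stage objective of [BMS22].

## Appendix A. Covers and clipped chains

### A.1 Proof of Lemma 1

Write $t=t_j$ and $d=\lceil1024k\alpha^2/t^2\rceil$. Since $k\alpha^2\ge1$, we have $d\le2048k\alpha^2/t^2$.

*Complexity at size $d$.* Repeat each of $d$ points $r=\lceil k/d\rceil$ times. A sum of $r$ signs is symmetric, and its expected absolute value is at least $\sqrt{r/2}$ by Khintchine's inequality. Jensen's inequality over these absolute values gives $dr\,\mathfrak R_{dr}\ge\sqrt{r/2}\,d\,\mathfrak R_d$. Since $dr\ge k$ and $t>32\alpha$,

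$$
\mathfrak R_d^2\le2r\alpha^2\le\frac{2k\alpha^2}{d}+2\alpha^2\le\frac{t^2}{256}.
$$

*Construction.* Let $Y$ be the set of multiples of $t/8$ in $[-1,1]$, so that $|Y|\le n$. For $z\in\mathcal Z^d$ and $y\in Y^d$, fix $f_{z,y}\in\mathcal F$ with $\max_i|f_{z,y}(z_i)-y_i|\le t/16$. If there is no such function, fix any member of $\mathcal F$.

Let $M\le10\Gamma$ be the smallest odd integer exceeding $8\Gamma$. Let $N_j(A)$ consist of the zero function and all pointwise medians of $M$ functions $f_{z,y}$ with $z\in A^d$, repetitions allowed. This family is monotone in $A$. For $|A|\le\max\{m,n\}$,

$$
\log|N_j(A)|\le1+2\Gamma dM\le21d\,\Gamma^2\le D_j .
$$

*Covering property.* The claim is vacuous for empty $A$. Otherwise fix $f\in\mathcal F$ and a distribution $\nu$ on $A$. Draw $z\sim\nu^d$, with empirical distribution $\widehat\nu$, and let $y_i$ be a point of $Y$ nearest to $f(z_i)$. Then $|f_{z,y}-f|\le t/8$ at every $z_i$. Symmetrization and contraction give

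$$
\mathbb E\,\nu(|f_{z,y}-f|)\le\frac t8+\mathbb E\sup_{f'\in\mathcal F}(\nu-\widehat\nu)(|f'-f|)\le\frac t8+2\mathfrak R_d\le\frac t4 .
$$

So some pair $(z,y)$ has $\nu\{|f_{z,y}-f|>t\}\le1/4$.

By the finite minimax theorem, there is a distribution on $A^d\times Y^d$ under which each point of $A$ has $|f_{z,y}-f|>t$ with probability at most $1/4$. Draw $M$ functions from it. By Hoeffding's inequality, their median errs by more than $t$ at a given point with probability at most $e^{-M/8}<1/|A|$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 2

We first show that, pointwise,

$$
|f^\varphi-f|\le24\sum_{j=1}^Lt_j\,\mathbf 1\{|\varphi_j-f|>3t_j\}. \tag{10}
$$

Note that $|\varphi_0-f|\le1\le3t_0$. If all indicators vanish at a point, then $|\varphi_j-\varphi_{j-1}|\le3t_j+3t_{j-1}=9t_j$ for all $j\le L+1$. Nothing is clipped, and $f^\varphi=f$ there. Otherwise let $j$ be the first index with a nonzero indicator. The first $j-1$ terms sum to $\varphi_{j-1}$, which is within $6t_j$ of $f$. The remaining terms total at most $18t_j$ in absolute value. This proves (10).

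Fix $j$. For $\phi,\phi'\in N_j(T)$, let $O=\{|\phi-\phi'|>2t_j\}$, and let $X$ count the entries of $B_j$ in $O$. Since $X$ is binomial, $\mathbb Ee^{-X}\le e^{-b_j\widehat P_T(O)/2}$. By Markov's inequality,

$$
b_j\widehat P_T(O)\le2X+6D_j \tag{11}
$$

fails with probability at most $e^{-3D_j}$. So (11) holds for all pairs and all levels, except with probability $\sum_je^{-D_j}\le1/n$.

On this event, take any $f$ and any $\varphi_j\in N_j(T)$. Choose $\phi'\in N_j(T)$ within $t_j$ of $f$ on $T$, and apply (11) with $\phi=\varphi_j$. Within $T$,

$$
\{|\varphi_j-f|>3t_j\}\subseteq O\subseteq\{|\varphi_j-f|>t_j\}.
$$

Hence $X\le E_j(\varphi_j,f)$. Since $48t_j/b_j\le\tau_j$ and $\tau_jD_j=\omega$,

$$
24t_j\,\widehat P_T\{|\varphi_j-f|>3t_j\}\le\tau_jE_j(\varphi_j,f)+3\omega .
$$

Summing over $j$ and using (10) gives (5). ∎

## Appendix B. Properties of the approximation

### B.1 Basic facts

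Let $K_u=\mathrm{conv}\{-\pi_Lf:f\in\mathcal F_u\}$. This is a polytope that does not depend on $T$ or $B$. We claim that $V_u$ differs from the support function of $K_u$ by a bounded function.

This holds at leaves. Suppose it holds at the children of $u$. Every $y\in\pi_j(\mathcal F_u)$ occurs in (7), so $W_{u,I}$ also differs from the support function of $K_u$ by a bounded function. Each $W_{u,I}^*$ is therefore closed and convex, bounded on $K_u$, and $+\infty$ elsewhere. The same is true of $U_u$, and conjugating proves the claim.

In particular, all $V_u$ and $W_{u,I}$ are finite, and the functions $W^*_{u,I}$ have the common domain $K_u$.

We also use two properties of the maps taking the children's functions to $W_{u,I}$ and to $V_u$.

**(M)** They preserve order and commute with adding a constant. If all inputs change by amounts in an interval, so does the output.

**(T)** They commute with translating the argument. Indeed, translation by $w$ subtracts $\langle\cdot,w\rangle$ from every $W_{u,I}^*$, and hence from $U_u$.

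### B.2 Proof of Theorem 1

By monotonicity of the covers, every node reached from the root has $\varphi_i\in N_i(T)$. So (5) applies at all leaves reached.

*Upper bound.* By (5) and (6), $V_u\le\Phi_T^\circ+3L\omega$ at these leaves. At a node of depth $j-1$, we have $U_u\ge W_{u,\emptyset}^*$, and so $V_u\le W_{u,\emptyset}$. The sum in (7) has at most $e^{2D_j}$ terms. Thus $V_u$ exceeds the maximum of its children's functions by at most $2\tau_jD_j=2\omega$. It follows that $\Psi_{T,B}\le\Phi^\circ_T+5L\omega$.

*Lower bound.* Fix $f\in\mathcal F$ and put $g=-\pi_Lf$. For a reached node $u$ of depth $j$ with $f\in\mathcal F_u$, let

$$
A_u=\widehat P_T(f)-\Omega(f)-3L\omega-2\sum_{i\le j}\tau_iE_i(\varphi_i,f)-\sum_{j<i\le L}\tau_i .
$$

We show by induction from the leaves that $V_u\ge\langle g,\cdot\rangle+A_u$. At leaves, this follows from (5).

Let $u$ have depth $j-1$ and let $I\subseteq[b_j]$. By Lemma 1, some $\varphi_j\in N_j(B_j^{-I})$ is within $t_j$ of $f$ on $B_j^{-I}$. Then $E_j(\varphi_j,f)\le|I|$. Keeping only the child $(u,\pi_jf,\varphi_j)$ in (7) gives

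$$
W_{u,I}\ge\langle g,\cdot\rangle+A_u+\tau_j-2\tau_j|I|,
\qquad\text{that is,}\qquad
W_{u,I}^*(g)\le-A_u-\tau_j+2\tau_j|I| .
$$

Substituting in (8),

$$
U_u(g)\le-A_u-\tau_j+\tau_j\log\sum_Ib_j^{-|I|}
=-A_u-\tau_j+\tau_jb_j\log(1+1/b_j)\le-A_u .
$$

This completes the induction. At the root, $A_u\ge\widehat P_T(f)-\Omega(f)-4L\omega$, because $\tau_i\le\omega$. Taking the supremum over $f$ gives $\Psi_{T,B}\ge\Phi^\circ_T-4L\omega$. ∎

### B.3 Proof of Theorem 2

Suppose entry $i$ of $B_j$ is changed. Every leaf function changes by at most $\tau_j$. The recursion at nodes of depth at least $j$ does not otherwise involve $B_j$. By (M), the functions at these nodes also change by at most $\tau_j$.

Let $u$ have depth $j-1$, and let $\overline U_u$ be defined as in (8) with the sum restricted to sets $I\ni i$. For these sets, $B_j^{-I}$ is unchanged. So $\overline U_u$ changes by at most $\tau_j$ on $K_u$.

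For $I\not\ni i$, monotonicity of the covers gives $W_{u,I}\ge W_{u,I\cup\{i\}}$, and hence $W_{u,I}^*\le W^*_{u,I\cup\{i\}}$. The term of $I$ in (8) is thus at most $e^2b_j$ times the term of $I\cup\{i\}$. For both $B$ and $B'$, it follows that

$$
\overline U_u\le U_u\le\overline U_u+\tau_j\log(1+e^2b_j).
$$

So $U_u$, and therefore $V_u$, changes by at most $\tau_j(1+\log(1+e^2b_j))\le5\Gamma\tau_j$. Property (M) carries this bound to the root. ∎

### B.4 Proof of Theorem 3

For $\rho\ge0$, call two closed proper convex functions $\psi,\psi'$ *$\rho$-close* if

$$
\langle g-g',v-v'\rangle\ge-\rho\qquad\text{whenever }g\in\partial\psi(v),\ g'\in\partial\psi'(v').
$$

This condition treats points and subgradients symmetrically. Two functions are therefore $\rho$-close if and only if their conjugates are. The next lemma shows that a softmax weakens closeness only at second order.

**Lemma 3.** *Let $(\psi_a,\psi_a')$ be finitely many $\rho$-close pairs, all with the same domain $K$. Suppose $|\psi_a-\psi'_a-c|\le s$ on $K$, for a constant $c$ independent of $a$. For any $\tau>0$ and weights $w_a>0$, the functions*

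$$
\psi=\tau\log\sum_aw_ae^{\psi_a/\tau},\qquad
\psi'=\tau\log\sum_aw_ae^{\psi_a'/\tau}
$$

*are $(\rho+s^2/(4\tau))$-close.*

*Proof.* Constants do not affect closeness, so assume $c=0$. Take $g\in\partial\psi(v)$ and $g'\in\partial\psi'(v')$. Define probability vectors $p_a\propto w_ae^{\psi_a(v)/\tau}$ and $p'_a\propto w_ae^{\psi'_a(v')/\tau}$.

For $x\in K$ and $\beta\in(0,1)$, convexity of each $\psi_a$ gives

$$
\beta\langle g,x-v\rangle\le\psi(v+\beta(x-v))-\psi(v)\le\tau\log\sum_ap_ae^{\beta(\psi_a(x)-\psi_a(v))/\tau}.
$$

Dividing by $\beta$ and letting $\beta\to0$ shows that $g\in\partial(\sum_ap_a\psi_a)(v)$. By the sum rule, $g=\sum_ap_ag_a$ with $g_a\in\partial\psi_a(v)$. Likewise $g'=\sum_ap'_ag'_a$ with $g'_a\in\partial\psi'_a(v')$.

Put $X_a=\langle g_a,v-v'\rangle$, $X_a'=\langle g'_a,v-v'\rangle$ and $d_a=\psi_a(v)-\psi'_a(v')$. Closeness and the subgradient inequality give

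$$
X_a-X_a'\ge-\rho,\qquad
X_a\ge\psi_a(v)-\psi_a(v')\ge d_a-s,\qquad
X'_a\le\psi_a'(v)-\psi'_a(v')\le d_a+s .
$$

Consequently,

$$
\begin{aligned}
\langle g-g',v-v'\rangle
&=\sum_a\min\{p_a,p'_a\}(X_a-X_a')+\sum_a(p_a-p_a')_+X_a-\sum_a(p'_a-p_a)_+X'_a\\
&\ge-\rho+\sum_a(p_a-p'_a)d_a-s\|p-p'\|_1 .
\end{aligned}
$$

The quantity $d_a-\tau\log(p_a/p_a')$ does not depend on $a$. The last sum therefore equals $\tau J(p,p')$, which is at least $\tau\|p-p'\|_1^2$. Finally, $\tau x^2-sx\ge-s^2/(4\tau)$ for every real $x$. ∎

We now prove the theorem. Fix $w\in\mathbb R^m$ with $\|w\|_1\le1/n$. Let unprimed functions be those of $(T,B)$. Let $V'_u$ and $W'_{u,I}$ be those of $(T',B)$, evaluated at $\cdot+w$. By (T), the primed functions also satisfy (7) and (8).

For a node $u$ of depth $j-1$, put $y_0=0$ and

$$
c_u=(\widehat P_T-\widehat P_{T'})\Big(\sum_{i<j}[\varphi_i-\varphi_{i-1}]_{9t_i}\Big)+\langle y_{j-1},w\rangle .
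$$

At any leaf below $u$, the remaining terms of $f^\varphi$ total at most $18t_j$ in absolute value, and $\|y_L-y_{j-1}\|_\infty\le t_L+t_{j-1}\le3t_j$. At each such leaf, then,

$$
|V-V'-c_u|\le\frac2n\cdot18t_j+\frac{3t_j}n=\frac{39t_j}n=:s_j .
$$

By (M), the same bound holds at every child of $u$ and for every pair $(W_{u,I},W'_{u,I})$. For the conjugates of these pairs, it holds on $K_u$ with $-c_u$ in place of $c_u$.

Suppose the pairs at the children of $u$ are $\rho$-close. Apply Lemma 3 to (7), pass to conjugates, apply Lemma 3 to (8), and pass to conjugates again. This shows that $V_u$ and $V_u'$ are $(\rho+s_j^2/(2\tau_j))$-close.

At a leaf, the two functions are affine with the same slope, so they are $0$-close. The pair at the root is therefore $\kappa$-close, since

$$
\sum_{j=1}^L\frac{s_j^2}{2\tau_j}=\frac{39^2LG}{2n^2}\le\kappa .
$$

The vector $g'$ in the theorem is a subgradient of the primed root function at $v'-w$. Hence $\langle g-g',v-v'+w\rangle\ge-\kappa$. Choosing $w$ with $\langle g-g',w\rangle=-\|g-g'\|_\infty/n$ completes the proof. ∎

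## Appendix C. Proof of Theorem 4

### C.1 The mean $\theta$

**Lemma 4.** *Let $X,X'$ be random variables on a common finite probability space, with values in $[1/(nm),1]$. Then $1/(nm)\le\theta(X)\le\mathbb EX$, and $\theta(X)=X$ if $X$ is constant. Moreover,*

$$
|\log\theta(X)-\log\theta(X')|\le4\Gamma\,\mathbb E|\log X-\log X'|,
$$

$$
\big|\sqrt{\theta(X)}-\sqrt{\theta(X')}\big|\le4\Gamma\,\mathbb E\big|\sqrt X-\sqrt{X'}\big| .
$$

*Proof.* The first claims follow from monotonicity in $\theta$ and Jensen's inequality.

For $0<y\le nm$, we have $\frac{1+y}{y}\log(1+y)\le1+\log(1+nm)$. Taking $y=X/\theta$ and expectations gives

$$
\mathbb E\frac{X}{X+\theta}\ge\frac{\log2}{1+\log(1+nm)}\ge\frac1{4\Gamma}.
$$

Along a smooth path of such random variables, implicit differentiation gives

$$
\frac{\dot\theta}{\theta}\,\mathbb E\frac X{X+\theta}=\mathbb E\frac{\dot X}{X+\theta},
\qquad\text{so}\qquad
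\frac{|\dot\theta|}{\theta}\le4\Gamma\,\mathbb E\frac{|\dot X|}{X+\theta}.
$$

For the first inequality, interpolate $\log X$ linearly and integrate. For the second, interpolate $Y=\sqrt X$ linearly. Since $2Y/(Y^2+\theta)\le\theta^{-1/2}$, we get $|\dot\theta|/\sqrt\theta\le4\Gamma\,\mathbb E|\dot Y|$, and we integrate again. ∎

For random vectors, apply $\theta$ coordinatewise. Lemma 4 and Minkowski's inequality give

$$
d(\theta(X),\theta(X'))\le4\Gamma\,\mathbb E\,d(X,X')\qquad\text{for }d\in\{d_H,d_\infty\}. \tag{12}
$$

### C.2 One round

Fix $a\in\mathbb R^m$ and $c\in(0,1]$. Let $\theta_T$ and $p_T$ be the vectors computed in a round on input $T$. Put

$$
\overline q_T=\mathbb E_{B\sim T}\,\widetilde q(T,B),\qquad
M_T(a,c)=\min_{q\in\Delta_m}\Phi_T^\circ(a+cq).
$$

**Lemma 5.** *For every $T$ and every neighbor $T'$:*

1. *$\Phi^\circ_T(a+c\overline q_T)\le M_T(a,c)+2\alpha/\Gamma$;*
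2. *$p_T\le2\overline q_T$ coordinatewise;*
3. *$d_H(p_T,p_{T'})=O(\sqrt k\,\Gamma^7/n)$ and $d_\infty(p_T,p_{T'})=O(k\Gamma^{11}/n)$.*

*Proof.* For a finite convex function $\psi$, the minimizer $q$ of $\psi(a+cq)+\lambda\sum_iq_i\log q_i$ over $\Delta_m$ has positive entries. By optimality, there is $g\in\partial\psi(v)$, where $v=a+cq$, such that $cg+\lambda\log q$ is a multiple of $\mathbf 1$. For two functions $\psi,\psi'$, this yields

$$
\langle g-g',v-v'\rangle=-\lambda J(q,q'),\qquad
d_\infty(q,q')\le\frac{2\|g-g'\|_\infty}{\lambda}. \tag{13}
$$

If $|\psi-\psi'|\le s$, adding the two subgradient inequalities gives $\langle g-g',v-v'\rangle\ge-2s$. In that case,

$$
d_H(q,q')\le\sqrt{s/(2\lambda)}. \tag{14}
$$

The map $q\mapsto\widetilde q$ increases neither $d_H$ nor $d_\infty$.

*Part 1.* The function $q\mapsto\Phi^\circ_T(a+cq)$ is convex and $1$-Lipschitz in $\ell_1$. If $B$ is representative, Theorem 1 shows that its value at $q(T,B)$ is at most $M_T(a,c)+10L\omega+\lambda\log m$. By Lemma 2, other choices of $B$ add at most $2/n$ in expectation. Passing to $\widetilde q$ adds at most another $2/n$. The claim follows from Jensen's inequality, since $10L\omega+\lambda\Gamma+4/n\le2\alpha/\Gamma$.

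*Part 2.* Let $q^\circ$ be the minimizer for $\psi=\Phi_T^\circ$, which does not depend on $B$. If $B$ is representative, Theorem 1 and (14) give

$$
d_H(q(T,B),q^\circ)\le\sqrt{\frac{5L\omega}{2\lambda}}\le\frac1{20\Gamma}.
$$

For other $B$, the distance is at most $\sqrt2$. By (12),

$$
d_H(\theta_T,\widetilde q^{\,\circ})\le4\Gamma\Big(\frac1{20\Gamma}+\frac{\sqrt2}n\Big)\le\frac14 .
$$

Hence $\|\sqrt{\theta_T}\|_2\ge3/4$ and $\|\theta_T\|_1\ge1/2$. Since $\theta_T\le\overline q_T$ by Lemma 4, part 2 follows.

*Part 3.* For fixed $B$, Theorem 3 and (13) give $\lambda J(q,q')+\|g-g'\|_\infty/n\le\kappa$. Thus

$$
d_H(q(T,B),q(T',B))\le\sqrt{\kappa/\lambda},\qquad
d_\infty(q(T,B),q(T',B))\le2n\kappa/\lambda .
$$

Couple $B\sim T$ and $B'\sim T'$ by using the same random indices. At level $j$, they differ in at most $b_j/n$ entries in expectation. Change these entries one at a time, applying Theorem 2 and (14) at each step. By (4) and $G/\lambda=O(k\Gamma^9)$,

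$$
\mathbb E\,d_H(\widetilde q(T,B),\widetilde q(T',B'))
\le\sqrt{\frac\kappa\lambda}+\sum_{j=1}^L\frac{b_j}n\sqrt{\frac{5\Gamma\tau_j}{2\lambda}}
=O\Big(\frac{\Gamma^{3/2}}n\sqrt{\frac G\lambda}\Big)
=O\Big(\frac{\sqrt k\,\Gamma^6}n\Big).
$$

Any two vectors $\widetilde q$ are within $\log(nm)\le\Gamma$ in $d_\infty$, and $\Pr[B\ne B']\le\sum_jb_j/n$. Therefore

$$
\mathbb E\,d_\infty(\widetilde q(T,B),\widetilde q(T',B'))
\le\frac{2n\kappa}\lambda+\Gamma\sum_{j=1}^L\frac{b_j}n
=O\Big(\frac{k\Gamma^{10}}n\Big).
$$

By (12), passing to $\theta_T$ and $\theta_{T'}$ costs a factor $4\Gamma$. Normalization multiplies $d_\infty$ by at most $2$. It multiplies $d_H$ by at most $8/3$, because $\|\sqrt{\theta_T}\|_2\ge3/4$. ∎

### C.3 Privacy

We bound a moment of the privacy loss, as in [ACG+16]. Fix neighbors $T,T'$, and let $\beta=2\Gamma/\varepsilon\ge2$.

Condition on the indices drawn so far. They determine $a$ and $c$. By Lemma 5 and (3), the laws $p,p'$ of the next index satisfy

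$$
d_\infty(p,p')\le\frac1\beta,\qquad
16\beta^2d_H(p,p')^2\le\frac{\Gamma}{kL}.
$$

Let $X=\log(p_i/p'_i)$ with $i\sim p$. We use the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$. Since $\mathbb Ee^{-X}=1$, it gives $\mathbb EX\le\mathbb EX^2$. Also $(1-e^{-x/2})^2\ge x^2/8$ for $|x|\le1$, so $\mathbb EX^2\le8d_H(p,p')^2$. Hence

$$
\mathbb Ee^{\beta X}\le1+2\beta^2\,\mathbb EX^2\le e^{\Gamma/(kL)} .
$$

Iterating over the $kL$ draws, the total log-likelihood ratio $X_{\rm tot}$ satisfies $\mathbb Ee^{\beta X_{\rm tot}}\le e^\Gamma$. By Markov's inequality,

$$
\Pr[X_{\rm tot}>\varepsilon]\le e^{\Gamma-\beta\varepsilon}=e^{-\Gamma}\le\delta .
$$

The sequence of indices is thus $(\varepsilon,\delta)$-differentially private, and $\widehat q$ is a function of it.

### C.4 Accuracy

Consider round $r$, conditionally on the earlier rounds. By Lemma 5(2), the vector $q'=2\overline q_T-p_T$ belongs to $\Delta_m$. Moreover,

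$$
a_r+2^{-r}q'=a_{r-1}+2^{1-r}\,\overline q_T+2^{-r}(\widehat p-p_T).
$$

For every $f$, we have $|\langle\pi_Lf,\widehat p-p_T\rangle|\le\|\widehat p-p_T\|_{\mathcal F}+2t_L$. Also $\mathbb E\|\widehat p-p_T\|_{\mathcal F}\le2\alpha$. Together with Lemma 5(1), this gives

$$
\mathbb E\,M_T(a_r,2^{-r})\le M_T(a_{r-1},2^{1-r})+\frac{2\alpha}\Gamma+2^{-r}(2\alpha+2t_L).
$$

The last step assigns mass $t_L$, so $\Phi^\circ_T(\widehat q)\le M_T(a_L,2^{-L})+2t_L$. Summing over the $L\le\Gamma$ rounds,

$$
\mathbb E\,\Phi_T^\circ(\widehat q)\le\min_{q\in\Delta_m}\Phi_T^\circ(q)+4\alpha+4t_L .
$$

Replacing $\Phi_T^\circ$ by $\Phi_T$ on both sides adds $2t_L$. The total excess is at most $4\alpha+6t_L\le388\alpha$. ∎

## Appendix D. Proof of Theorem 5

In both parts, $S$ consists of $N$ pairs $(z_i^+,z_i^-)$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma=\frac1N\sum_i\delta_{z_i^{\sigma_i}}$. We choose $\sigma$ uniformly, and generate $T$ by drawing $n$ uniform indices from $[N]$.

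*Part 1.* Take $N=2n$. Condition on the drawn indices, their signs, and the algorithm's randomness. Then $P_\sigma-\widehat q$ is a fixed measure plus the symmetric random measure

$$
\xi=\frac1{2N}\sum_{i\text{ not drawn}}\sigma_i(\delta_{z_i^+}-\delta_{z_i^-}).
$$

Its expected norm is therefore at least that of $\xi$. Each index is missed with probability $(1-1/N)^n\ge1/2$. Jensen's inequality over the drawn indices gives

$$
\mathcal E\ge\frac14\,\mathbb E\Big\|\frac1N\sum_{i=1}^N\sigma_i(\delta_{z_i^+}-\delta_{z_i^-})\Big\|_{\mathcal F}.
$$

Taking all $z_i^-$ equal and optimizing over the $z_i^+$ gives $4\mathcal E\ge\mathfrak R_N-N^{-1/2}$. Taking all pairs equal, and using normalization and Khintchine's inequality, gives $4\mathcal E\ge(2N)^{-1/2}$. Hence $\alpha_N\le(4+4\sqrt2)\,\mathcal E\le10\,\mathcal E$.

*Part 2.* Take $N=\lceil2(\varepsilon+\delta)n\rceil$, and let $S$ be a $t$-shattered set of size $2N$. For a signed measure $\nu$ on $S$, comparing the functions that realize its sign pattern and the opposite pattern shows that $\|\nu\|_{\mathcal F}\ge t\|\nu\|_1$.

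On neighboring samples, the output laws are within $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$ in total variation. Flipping $\sigma_i$ changes $n/N$ entries of $T$ in expectation. It thus changes the output law by at most $1/2$ in total variation.

The same flip changes the mass of each of $z_i^+$ and $z_i^-$ by $1/N$. Averaged over the two values of $\sigma_i$, the expected error of $\widehat q$ at each of these points is therefore at least $1/(4N)$. Summing over the $2N$ points gives $\mathbb E\|P_\sigma-\widehat q\|_1\ge1/2$, and so $\mathcal E\ge t/2$. ∎
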